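# An internal model principle for decentralized event-triggered estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-invariant nonlinear plant evolves in a compact set, and $N$ sensor nodes decide independently, without feedback, when to send data to a remote estimator. We ask how much of the plant model the nodes must carry for transmissions to stop. The nodes are arbitrary time-invariant hybrid systems with compact state spaces. We require a uniform practical error bound that holds from all initial node states, is recovered after measurement faults, and survives small errors in the memory of the nodes. For a detectable plant, transmissions can stop at every accuracy if and only if all nominal solutions converge, with asymptotic phase, to a set on which the flow is equicontinuous. When the attractor is a finite union of equilibria, cycles and quasi-periodic tori with asymptotic phase, we determine exactly which memory dimensions suffice at fine accuracy: the nodes must contain oscillators that together separate the steady states. The network thus needs a copy of the steady-state dynamics, but this copy can be split among the nodes. For a single node with too few oscillators and badly approximable frequencies, we also find the sharp growth exponent of the longest possible silence in terms of the memory size.

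## 1. Introduction

Event-triggered estimation aims at using a communication network only when the remote estimator needs new data [2]. Ideally, an undisturbed plant should eventually generate no traffic, and the absence of packets should certify that the estimate is still correct. Whether this can be achieved depends on what the sensors are able to compute.

Two families of triggering rules are available. In the first, each sensor runs a copy of an observer and transmits when the remote prediction becomes inaccurate, see e.g. [3,4]. This may be too demanding for small sensors. In the second, the sensor compares its output with the last transmitted value, directly [5] or through a filter in the spirit of [6]. Petri, Postoyan, Astolfi, Nešić and Heemels [1] developed the second approach for general nonlinear plants with several nodes, each running one scalar filter. They prove practical convergence, and show that transmissions stop when the outputs settle near constants [1, Lemma 1]. They also argue informally that asymptotic convergence would require a copy of the observer at each node [1, Remark 3].

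This raises the question of what such a copy is needed for. Under suitable gain conditions, periodic sampling already gives exponential convergence with no model at the sensor [7]. The distinctive benefit of a copy is that a sensor can remain silent while its output keeps moving. In this paper we determine when this is possible and how much of a model it requires, over all triggering rules in a broad class and all estimators. All results refer to the robust notion of accuracy in Definition 2.

1. For detectable plants on compact sets, transmissions can stop at every accuracy exactly when the nominal solutions converge, with asymptotic phase, to an almost periodic set (Theorem 1). Otherwise even full observer copies do not suffice.
2. When the attractor is a finite union of quasi-periodic tori with asymptotic phase, we give a necessary and sufficient condition on the memory dimensions $k_1,\dots,k_N$ of the nodes (Theorem 2). For one torus, node $i$ must be assigned at most $k_i$ integer combinations of the frequencies it measures, and the assigned frequencies must generate all those of the plant. If the condition fails and the accuracy is fine enough, some node has bounded inter-event times on some torus. Variables that tolerate small persistent errors, such as robust triggering filters, cannot replace these oscillators.
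3. For one node with memory of dimension $k$ and size $M$, facing $r>k\ge1$ badly approximable frequencies, the longest possible silence at fine accuracy is of order $M^{r/(r-k)}$ (Theorem 3).

The second result is a counterpart of the internal model principle of regulation theory [8,9], where robustness likewise forces an exact model. Related principles are known for observers [10], reservoir computers [11] and synchronizing agents [12]. They do not concern transmissions, and in [12] every agent must contain the common model. Limits on networked estimation and control are usually expressed through bit or packet rates, with no restriction on the memory of the sensor, see e.g. [13–15]. We know of no earlier condition of the type in Theorem 2.

The necessity proofs replay pieces of a silent solution. This idea comes from the pumping argument for automata [16] and resembles replay attacks [17]. The new step is to show that the phase shifts which can be imposed unnoticed form a group, whose codimension is bounded by the dimension of the node's memory. The designs combine known ingredients, namely model-based holds [18] and filters of Kazantzis–Kravaris/Luenberger type [19].

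Sections 2 and 3 contain the preliminaries and the problem statement. The triggering rules are given in Section 4 and the main results in Section 5. Section 6 studies the inter-event times. Extensions, examples and conclusions follow in Sections 7–9, and three technical lemmas are proved in the Appendix.

## 2. Preliminaries

The Euclidean norm is $|\cdot|$, and $\|\cdot\|_I$ is the essential supremum norm on an interval $I$. We write $\mathbf e(s):=\exp(2\pi\mathrm is)$ and $\mathbb T^r:=\mathbb R^r/\mathbb Z^r$. As a state space, $\mathbb T^r$ is embedded in $\mathbb C^r$ through $\mathbf e$. The distance from $\theta\in\mathbb T^r$ to $0$ in the maximum norm is $\|\theta\|_{\mathbb T}$. For $\theta\ne0$, the integer $n=\lceil1/(4\|\theta\|_{\mathbb T})\rceil$ satisfies $n\|\theta\|_{\mathbb T}\in[\frac14,\frac12]$, hence

$$n\le\frac1{2\|\theta\|_{\mathbb T}},\qquad\|n\theta\|_{\mathbb T}\ge\frac14.\tag{1}$$

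A vector is *nonresonant* if its entries are rationally independent. We use the following classical facts [22,23].

- If $\omega$ is nonresonant, the points $t\omega$, with $t$ in any half-line, are dense in $\mathbb T^r$. If $(1,\alpha)$ is nonresonant, so are the points $j\alpha$ with integer $j\ge j_0$.
- A nonempty closed subset of $\mathbb T^r$ that is stable under addition is a subgroup. Annihilators for the pairing $\mathbf e(\ell\cdot\theta)$ satisfy $H^{\perp\perp}=H$ for closed subgroups $H\subseteq\mathbb T^r$, and $L^{\perp\perp}=L$ for subgroups $L\subseteq\mathbb Z^r$.
- A bounded continuous function on $\mathbb R$ is *almost periodic* if its translates are relatively compact for $\|\cdot\|_{\mathbb R}$. It is then a uniform limit of trigonometric polynomials, and of its own translates by some $s_n\to\infty$.
- If the forward translates of a bounded continuous function on $\mathbb R_{\ge0}$ are relatively compact for the supremum norm, the function is the sum of an almost periodic function and of one that tends to zero (Fréchet's theorem).

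Hybrid systems with inputs are understood as in [20,21]: flow conditions hold for almost all times, and jump conditions at the jump times. We omit the jump counter and write $\xi(t)$ for the state at time $t$ before any jump at $t$.

## 3. Problem statement

### 3.1 Setting

Consider the plant

$$\dot x=f(x,v),\qquad y_i=h_i(x)+m_i,\qquad i\in\{1,\dots,N\},\tag{2}$$

where $v$ is a disturbance, $m_i$ is measurement noise, $f$ is locally Lipschitz and $h_i$ is continuously differentiable. Inputs generated by an autonomous system are included in $x$. Solutions with $v=0$ are called *nominal*, and their flow is $\phi_t$. We fix a nonempty compact set $X$ with $\phi_t(X)\subseteq X$ for $t\ge0$. Its *attractor* $\mathcal A:=\bigcap_{t\ge0}\phi_t(X)$ is compact and invariant. Each $y_i$ is measurable and takes values in a closed ball $Y_i\supseteq h_i(X)$, the range of the sensor.

Node $i$ is a hybrid system

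$$\dot\xi_i\in F_i(\xi_i,y_i),\ \ (\xi_i,y_i)\in\mathcal C_i,\qquad\xi_i^+\in G_i(\xi_i,y_i),\ \ (\xi_i,y_i)\in\mathcal D_i,\tag{3}$$

on whose data no regularity is imposed. Jumps from a designated subset of $\mathcal D_i$ are *transmissions*, and a packet may contain anything the node has measured or computed. A solution without transmissions is *silent*. The state is

$$\xi_i=(p_i,\zeta_i,\eta_i)\in P_i\times Z_i\times E_i,$$

where the three factors are compact subsets of Euclidean spaces.

- The *held variable* $p_i$ changes only at transmissions.
- The *filter variable* $\eta_i$ will have to tolerate small persistent errors.
- The *model variable* $\zeta_i$ collects everything else.

The *order* of the node is the Hausdorff dimension of $Z_i$. Any node with a compact state space fits this description by taking $\xi_i=\zeta_i$. The nodes of [1] correspond to order zero, with $p_i$ the last transmitted output and $\eta_i$ the scalar filter.

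The estimate $\hat x(t)$ is an arbitrary function of $t$, of the initial states of the nodes, and of the time-stamped packets received up to time $t$. Nothing is sent back to the nodes. The nodes and the estimator together form a *scheme*.

### 3.2 Assumption on the plant

**Assumption 1.** If $a,a'\in\mathcal A$ and $h_i(\phi_ta)=h_i(\phi_ta')$ for all $i$ and all $t\le0$, then $a=a'$. □

This detectability property follows from the observer hypotheses [1, Assumptions 2–3]. Indeed, an observer started in the remote past and driven by the common output ends arbitrarily close to both $a$ and $a'$.

### 3.3 Problem formulation

Counting states is meaningless if a register can store infinitely many reliable digits. We therefore allow small errors in the memory of the nodes.

**Definition 1.** A *$\delta$-run* of a node is a solution of (3), from any initial state, in which the state may also be displaced within $P_i\times Z_i\times E_i$ at instants $t\ge0$ that are at least one time unit apart. Each displacement of $\eta_i$ has norm at most $\delta$. The norms of all displacements of $(p_i,\zeta_i)$ sum to at most $\delta$. □

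The estimator is not informed of the displacements. We say that the measurements are *$\delta$-consistent* with $x$ on an interval $I$ if $x:I\to X$ satisfies (2) on $I$ with $|v|\le\delta$ and $|m_i|\le\delta$ for all $i$.

**Definition 2.** A scheme is *$\nu$-accurate* if there exist $\delta\in(0,1)$ and $T>0$ such that, for all $\delta$-runs of the nodes defined up to a time $t\ge T$,

$$|x(t)-\hat x(t)|\le\nu$$

whenever the measurements are $\delta$-consistent with $x$ on $[t-T,t]$. □

Definition 2 is modelled on the practical input-to-state stability bound of [1, Proposition 1], restricted to a compact set. As with that bound, whatever happened before $t-T$ must be forgotten. The added requirement is tolerance to memory errors, which may be arbitrarily small.

**Definition 3.** A scheme is *quiet* if, for every $x\in X$ and every $i$, all maximal solutions of (3) with input $h_i(\phi_tx)$ exist for all $t\ge0$ and contain finitely many transmissions. Node $i$ has a *heartbeat* on an invariant set $\mathcal T$ if its silent solutions with inputs $h_i(\phi_ta)$, $a\in\mathcal T$, have uniformly bounded duration. □

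Our goal is to find the plants, and the node orders, for which accurate quiet schemes exist.

## 4. Design of the triggering rules

We use two rules. Both have a threshold $\varepsilon>0$, all their jumps are transmissions, and each packet contains the new value of $(p_i,\zeta_i)$. Variables whose jumps are not specified are unchanged.

### 4.1 Rule A: a library of templates

Let $q_{i,1},\dots,q_{i,K_i}$ be trigonometric polynomials on a torus $\mathbb T^{d_i}$. With $\eta_i\in Y_i$, $\zeta_i\in\mathbb T^{d_i}$ and $p_i=(j_i,c_i)$, define

$$\dot\eta_i=\lambda(y_i-\eta_i),\qquad\dot\zeta_i=\Omega_i,\qquad\bar y_i:=q_{i,j_i}(\zeta_i)+c_i.$$

The node flows when $|\eta_i-\bar y_i|\le\varepsilon$ and transmits when $|\eta_i-\bar y_i|\ge\varepsilon$. At a transmission, $j_i$ moves cyclically to the next template, and $c_i$ is reset so that $\bar y_i^+=\eta_i$. The variable $c_i$ ranges over a ball containing all its reset values.

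### 4.2 Rule B: local models

**Definition 4.** Let $\mathcal U\subseteq\mathcal A$ be compact and invariant. A *local model of order $k$* for node $i$ on $\mathcal U$ is a continuous map $\mu_i:\mathcal U\to\mathbb C^{d_i}$, with real frequencies $\Omega_{i,1},\dots,\Omega_{i,d_i}$, such that:

(a) $\mu_i(a)=\mu_i(a')$ whenever $h_i(\phi_ta)=h_i(\phi_ta')$ for all $t\le0$;

(b) $\mu_i(\phi_ta)=R_i(t)\mu_i(a)$, where $R_i(t):=\operatorname{diag}_l\,\mathbf e(\Omega_{i,l}t)$;

(c) for each $a$, at most $k$ coordinates of $\mu_i(a)$ are *active*, meaning that they are nonzero and have nonzero frequency.

Local models are *separating* if $(\mu_1,\dots,\mu_N)$ is injective on $\mathcal U$. □

Let $\mu_i$ be a local model of order $k_i$ on $\mathcal A$, and let $\mathcal M_i:=\mu_i(\mathcal A)$. The node runs a linear filter $\dot\eta_i=A_i\eta_i+B_iy_i$, with $A_i$ Hurwitz, on a compact set $E_i$ that is forward invariant for inputs in $Y_i$. Its steady-state response is

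$$\Theta_i(a):=\int_0^\infty e^{A_is}B_ih_i(\phi_{-s}a)\,ds.$$

We select the filter and a polynomial map $\Psi_i$ such that

$$|\Psi_i(\Theta_i(a))-\mu_i(a)|\le\varepsilon/16\qquad\text{for all }a\in\mathcal A,\tag{4}$$

which is possible by Lemma 4.

The held variable is $p_i=(J_i,c_i)$, where $c_i\in\mathcal M_i$ and $J_i$ is a list of at most $k_i$ distinct coordinates. The model variable is $\zeta_i\in\mathbb T^{k_i}$. If $l$ is the $n$-th entry of $J_i$, then $\dot\zeta_{i,n}=\Omega_{i,l}$ and $\bar\mu_{i,l}:=\mathbf e(\zeta_{i,n})c_{i,l}$. The other coordinates of $\bar\mu_i$ equal those of $c_i$, and unused components of $\zeta_i$ are constant. The node transmits when

$$|\Psi_i(\eta_i)-\bar\mu_i|\ge\varepsilon\quad\text{and}\quad\operatorname{dist}(\Psi_i(\eta_i),\mathcal M_i)\le\varepsilon/4,\tag{5}$$

and flows when at least one of the reverse non-strict inequalities holds. At a transmission, $c_i^+$ is a point of $\mathcal M_i$ nearest to $\Psi_i(\eta_i)$, the list $J_i^+$ contains its active coordinates, and $\zeta_i^+=0$. After a transmission at time $s$, we thus have $\bar\mu_i(t)=R_i(t-s)c_i^+$ until the next transmission or displacement. This node has order $k_i$.

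For both rules, the estimator runs a copy of $(p_i,\zeta_i)$, refreshed by each packet, and obtains signals $\bar y_i^e$ or $\bar\mu_i^e$. We code $j_i$ and $J_i$ by integers, so that displacements with $\delta<1$ cannot alter them. Since $\zeta_i$ flows isometrically, there is a constant $C$ such that, along all $\delta$-runs,

$$|\bar y_i^e-\bar y_i|\le C\delta,\qquad|\bar\mu_i^e-\bar\mu_i|\le C\delta.\tag{6}$$

## 5. Main results

Section 5.1 characterizes the plants and Section 5.2 the nodes. The proofs are gathered in Section 5.3.

### 5.1 Plants for which transmissions can stop

We call a compact invariant set $\mathcal L\subseteq\mathcal A$ *almost periodic* if the solutions $t\mapsto\phi_ta$, $a\in\mathcal L$, form a compact set for $\|\cdot\|_{\mathbb R}$. Equivalently, the maps $\phi_t$, $t\in\mathbb R$, are equicontinuous on $\mathcal L$. A point $x$ has an *asymptotic phase* in $\mathcal L$ if $|\phi_tx-\phi_ta|\to0$ for some $a\in\mathcal L$.

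**Theorem 1.** Under Assumption 1, the following are equivalent.

(i) For every $\nu>0$, there exists a $\nu$-accurate quiet scheme.

(ii) There is an almost periodic set in which every $x\in X$ has an asymptotic phase.

In that case the schemes can be built with Rule A. □

Condition (ii) holds, for instance, when every solution converges to one of finitely many equilibria or hyperbolic cycles of a smooth plant. It fails as soon as one solution is not asymptotically almost periodic, as in chaotic plants. It also fails for a frictionless pendulum over a range of energies, because the period varies with the energy.

### 5.2 Internal model principle

A *quasi-periodic torus* is the image of a continuous injection $\chi:\mathbb T^r\to X$ such that $\phi_t\chi(\theta)=\chi(\theta+t\omega)$, with $\omega$ nonresonant. Equilibria and cycles are the cases $r=0$ and $r=1$. Distinct tori are disjoint.

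For a finite union $\mathcal U$ of such tori, let $2\nu_0(\mathcal U)>0$ be the infimum of the distances between distinct tori and of the numbers $|\chi(\theta)-\chi(\theta')|$ with $\|\theta-\theta'\|_{\mathbb T}\ge\frac14$, taken on each torus. The first result holds for any plant (2).

**Proposition 1.** Let $\mathcal U\subseteq X$ be a finite union of quasi-periodic tori. Consider a $\nu$-accurate scheme with $\nu<\nu_0(\mathcal U)$, in which each node $i$ has order at most $k_i\in\mathbb Z_{\ge0}$ and has no heartbeat on any of the tori. Then there are separating local models of orders $k_1,\dots,k_N$ on $\mathcal U$. □

Note that one fixed accuracy already forces exact models. The next result is the converse.

**Proposition 2.** Suppose that every $x\in X$ has an asymptotic phase in $\mathcal A$, and that there are separating local models of orders $k_1,\dots,k_N$ on $\mathcal A$. Then, for every $\nu>0$, Rule B yields a $\nu$-accurate quiet scheme with these orders. □

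A quiet scheme has no heartbeat on any torus, so the two propositions give the main theorem.

**Theorem 2.** Suppose that $\mathcal A$ is a finite union of quasi-periodic tori, in which every $x\in X$ has an asymptotic phase. For $k_1,\dots,k_N\in\mathbb Z_{\ge0}$, the following are equivalent.

(i) For some $\nu<\nu_0(\mathcal A)$, there is a $\nu$-accurate scheme with orders at most $k_i$, in which no node has a heartbeat on any of the tori.

(ii) There are separating local models of orders $k_i$ on $\mathcal A$.

(iii) For every $\nu>0$, there is a $\nu$-accurate quiet scheme with orders at most $k_i$. □

On a single torus, condition (ii) is algebraic. Let $\Lambda_i\subseteq\mathbb Z^r$ be the subgroup generated by the indices of the nonzero Fourier coefficients of $h_i\circ\chi$.

**Corollary 1.** If, in Theorem 2, $\mathcal A$ is one torus of dimension $r$, then (i)–(iii) hold if and only if there are subgroups $L_i\subseteq\Lambda_i$ with

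$$\operatorname{rank}L_i\le k_i,\qquad L_1+\dots+L_N=\mathbb Z^r.\tag{7}$$

□

In particular, $k_1+\dots+k_N\ge r$ is necessary. It is also sufficient when every $\Lambda_i$ equals $\mathbb Z^r$, so that $r$ nodes then need only one oscillator each. On the other hand, (7) cannot hold with $r\ge1$ and all $k_i=0$. At fine accuracy, the stopping property [1, Lemma 1] therefore cannot be extended to oscillating plants with nodes of order zero, whatever the filters and the estimator.

**Corollary 2.** Let $f(x,v)=Ax+v$ and $h_i(x)=C_ix$, and let $X$ be a neighborhood of the origin. Suppose that $A$ has simple eigenvalues $\pm2\pi\mathrm i\omega_l$, $l=1,\dots,r$, with $\omega$ nonresonant, and that its other eigenvalues have negative real parts. Let $O_i$ be the set of indices $l$ whose mode is observable from $C_i$. For all sufficiently small $\nu$, a $\nu$-accurate quiet scheme with orders at most $k_i$ exists if and only if

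$$\sum_{i:\,O_i\cap J\ne\emptyset}k_i\ge\operatorname{card}J\qquad\text{for all }J\subseteq\{1,\dots,r\}.\tag{8}$$

□

**Remark 1.** The filters are also small in the linear case. For each mode $l$ assigned to node $i$ in the proof below, take $\dot\eta=(2\pi\mathrm i\omega_l-\lambda)\eta+\lambda w^*y_i$, where $w^*C_iu_l=1$ and $u_l$ is the eigenvector of the mode. This filter has gain one at the frequency $\omega_l$ and gain $O(\lambda)$ at the other modal frequencies. Hence (4) holds for small $\lambda$ with $\Psi_i$ the identity. Node $i$ then integrates at most $3k_i$ real variables, whatever the dimension of the plant. □

### 5.3 Proofs

#### 5.3.1 Proof of Theorem 1

*(i) implies (ii).* Fix $\nu$ and a corresponding scheme, with constants $\delta$ and $T$. Let $\mathcal S$ be the set of pairs $(x,\xi)$, with $\xi=(\xi_1,\dots,\xi_N)$, such that each node has a silent solution on $\mathbb R_{\ge0}$ from $\xi_i$ with input $h_i(\phi_tx)$.

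Take $(x,\xi),(x',\xi')\in\mathcal S$ with $|\xi-\xi'|\le\delta$. The solutions from $\xi'$ are $\delta$-runs with initial state $\xi$ and one displacement at time $0$. The estimator has the same data in both situations, so $|\phi_tx-\phi_tx'|\le2\nu$ for $t\ge T$.

The state spaces are compact. Moreover, by quietness, $\phi_sx$ is the first component of an element of $\mathcal S$ for all large $s$. Hence there is a finite set $\mathcal F_\nu$ of functions such that, for every $x\in X$ and all sufficiently large $s$,

$$\min_{u\in\mathcal F_\nu}\|\phi_{s+\cdot}\,x-u\|_{\mathbb R_{\ge0}}\le2\nu.\tag{9}$$

The translates with $s$ in a compact interval form a compact set, because $t\mapsto\phi_tx$ is Lipschitz. Since $\nu$ is arbitrary, the set of all forward translates is totally bounded. Fréchet's theorem gives an almost periodic $u_x$ with $|\phi_tx-u_x(t)|\to0$.

Choose $s_n\to\infty$ such that $u_x(s_n+\cdot)\to u_x$ uniformly. For each $\sigma\in\mathbb R$, the function $u_x(\sigma+\cdot)$ is the uniform limit on $\mathbb R_{\ge0}$ of $\phi_{s_n+\sigma+\cdot}\,x$. Thus $u_x$ is a nominal solution in $\mathcal A$, and all its translates satisfy (9). An almost periodic function has the same supremum norm on $\mathbb R$ as on $\mathbb R_{\ge0}$. The translates of all the $u_x$ therefore form a totally bounded set for $\|\cdot\|_{\mathbb R}$. Its closure is a compact, translation-invariant set of solutions, whose values at time $0$ form the required set $\mathcal L$.

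*(ii) implies (i).* Given $\nu$, take $T_1$ and $\varepsilon$ from Lemma 3. Let $\mathcal E$ bound $|\frac{\partial h_i}{\partial x}f(x,v)|$ for all $i$, $x\in X$ and $|v|\le1$, and set $\lambda:=\max\{1,8\mathcal E/\varepsilon\}$.

The signals $h_i(\phi_ta)$, $a\in\mathcal L$, form a compact set of almost periodic functions. Each is therefore within $\varepsilon/16$ of one of finitely many trigonometric polynomials. Write these as $q(t\Omega_i)$, where $\Omega_i$ lists all the frequencies involved. As templates, take their shifts $q(\cdot+\sigma)$, with $\sigma$ in a sufficiently fine finite subset of the torus. Then, for each $a\in\mathcal L$ and each $\zeta_i(0)$, some index $j^\star$ satisfies

$$|h_i(\phi_ta)-q_{i,j^\star}(\zeta_i(0)+t\Omega_i)|\le\varepsilon/8\qquad\text{for all }t.$$

Along a nominal solution, $\limsup|\eta_i-h_i(x)|\le\varepsilon/8$. Taking for $a$ the asymptotic phase, we eventually have $|\eta_i-q_{i,j^\star}(\zeta_i)|<\varepsilon/2$. If a later transmission selects $j^\star$, then $|c_i|<\varepsilon/2$, and $|\eta_i-\bar y_i|<\varepsilon$ from then on. So at most $K_i$ further transmissions occur. With Lemma 2, the scheme is quiet.

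For $t\ge T_1$, define $\hat x(t):=\phi_{T_1}x^\star$, where $x^\star\in X$ minimizes

$$\max_i\|\bar y_i^e(t-T_1+\cdot)-h_i(\phi_\cdot\,x^\star)\|_{[0,T_1]}.$$

Suppose that the measurements are $\delta$-consistent with $x$ on $[t-T_0-T_1,t]$. Variation of constants gives, on $[t-T_1,t]$,

$$|\eta_i-h_i(x)|\le e^{-T_0}\operatorname{diam}Y_i+\varepsilon/8+3\delta.$$

With the flow condition and (6), we obtain $\|\bar y_i^e-h_i(x)\|_{[t-T_1,t]}\le2\varepsilon$ for large $T_0$ and small $\delta$.

By Gronwall's inequality, for small $\delta$, the nominal solution from $x(t-T_1)$ stays within $\nu/2$ of $x$ on this interval, and its outputs stay within $\varepsilon$ of $h_i(x)$. The minimum is thus at most $3\varepsilon$, and the outputs of the nominal solutions from $x^\star$ and $x(t-T_1)$ differ by at most $6\varepsilon$. Lemma 3 gives $|x(t)-\hat x(t)|\le\nu$. ■

#### 5.3.2 The replay lemma

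The next lemma is the core of the paper. It concerns one node, whose index we omit.

**Lemma 1.** Let $\omega\in\mathbb R^r$ be nonresonant, $\beta:\mathbb T^r\to Y$ continuous and $\delta\in(0,1)$. Suppose that a node of order at most $k$ has arbitrarily long silent solutions with inputs of the form $\beta(g+t\omega)$, $g\in\mathbb T^r$. Then there is a closed subgroup $H\subseteq\mathbb T^r$ with the following properties.

(i) $\operatorname{rank}H^\perp\le k$.

(ii) For each $g\in\mathbb T^r$ there is an initial state from which, for every $g'\in g+H$, the node has a silent $\delta$-run on $\mathbb R_{\ge0}$ whose input satisfies $|y(t)-\beta(g'+t\omega)|\le\delta$ for all large $t$. □

**Proof.** *Step 1: a limit sequence.* Choose $\tau\in[1,2]$ such that $(1,\alpha)$ is nonresonant, where $\alpha:=\tau\omega$. Only countably many $\tau$ are excluded. Let $\xi_n$ be a silent solution on $[0,n\tau]$ with input $\beta(g_n+t\omega)$. Along a diagonal subsequence,

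$$g_n\to g_\star,\qquad\xi_n(j\tau)\to\xi^j=(p^\star,\zeta^j,\eta^j)\quad\text{for every }j\in\mathbb Z_{\ge0}.$$

The first component does not depend on $j$, because $p$ is constant along silent solutions.

*Step 2: the group.* Partition $E$ into finitely many cells of diameter at most $\delta/2$. A *loop* is a pair of nonnegative integers $s<s'$ such that $\eta^s$ and $\eta^{s'}$ lie in the same cell. Its *shift* is $(s-s')\alpha\in\mathbb T^r$, and its *cost* is $|\zeta^s-\zeta^{s'}|$.

Let $\Sigma(j,c)$ be the set of total shifts of finite lists of loops with $s\ge j$ and total cost at most $c$. Repetitions and the empty list are allowed. Define

$$H:=\bigcap_{j\ge0,\ c>0}\overline{\Sigma(j,c)}.$$

This set is closed and contains $0$. It is stable under addition, since $\Sigma(j,c/2)+\Sigma(j,c/2)\subseteq\Sigma(j,c)$. Hence it is a subgroup.

*Step 3: proof of (i).* We claim that for each $\ell\in H^\perp$ there are $j$ and $C$ such that all loops with $s\ge j$ satisfy

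$$\|(s-s')\,\ell\cdot\alpha\|_{\mathbb T}\le C|\zeta^s-\zeta^{s'}|.\tag{10}$$

Otherwise, for each $n\ge1$, there is a loop with $s\ge n$ for which the left-hand side $a_n$ exceeds $n$ times the cost. Repeat this loop $\lceil1/(4a_n)\rceil$ times. By (1), the total shift $\sigma_n$ belongs to $\Sigma(n,1/(2n))$ and satisfies $\|\ell\cdot\sigma_n\|_{\mathbb T}\ge\frac14$. Any limit point of $(\sigma_n)$ lies in $H$ and is not annihilated by $\ell$, a contradiction.

Let $\ell_1,\dots,\ell_d$ be a basis of $H^\perp$, with common constants $j$ and $C$ in (10). Set

$$\vartheta^s:=(s\,\ell_1\cdot\alpha,\dots,s\,\ell_d\cdot\alpha)\in\mathbb T^d.$$

The points $\vartheta^s$, $s\ge j$, are dense in $\mathbb T^d$, because the basis vectors are linearly independent. Consider the indices $s\ge j$ with $\eta^s$ in a given cell. By (10), the assignment $\zeta^s\mapsto\vartheta^s$ is well defined and Lipschitz, so it extends to a Lipschitz map on a compact subset of $Z$.

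The images of these finitely many maps are compact and have dense union, so they cover $\mathbb T^d$. Lipschitz maps and finite unions do not increase Hausdorff dimension. Therefore $d\le k$.

*Step 4: proof of (ii).* Choose $\rho>0$ such that $\beta$ varies by at most $\delta$ between points at distance at most $3\rho$. Given $g$, choose $j$ with $\|g_\star+j\alpha-g\|_{\mathbb T}\le\rho$. The initial state is $\xi^j$.

Given $g'\in g+H$, choose a list of loops with $s\ge j$ and total cost at most $\delta/2$, whose total shift $\sigma$ is within $\rho$ of $g'-g$. Sort it by increasing $s'$. Define an itinerary by $j_0=j$ and $j_{l+1}=j_l+1$, with one exception: if $j_l+1$ is the end $s'$ of the first unused loop $(s,s')$, then $j_{l+1}=s$ and this loop counts as used. After finitely many steps all loops are used, and from then on

$$j_l\alpha=(j+l)\alpha+\sigma.\tag{11}$$

On $[l\tau,(l+1)\tau)$, play the piece of $\xi_{n_l}$ on $[j_l\tau,(j_l+1)\tau)$, together with its input. Choose $n_l$ in the subsequence so large that $\|g_{n_l}-g_\star\|_{\mathbb T}\le\rho$ and that the endpoints of the piece are within $2^{-l-4}\delta$ of $\xi^{j_l}$ and $\xi^{j_l+1}$. Join the pieces to each other, and the first one to $\xi^j$, by displacements.

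The endpoint errors sum to at most $\delta/4$. The loops add at most $\delta/2$ in total to the displacements of $(p,\zeta)$, and at most $\delta/2$ to each displacement of $\eta$. We have thus built a silent $\delta$-run. By (11), for large $l$ its input is $\beta(g_{n_l}+j\alpha+\sigma+t\omega)$, and this argument is within $3\rho$ of $g'+t\omega$. ■

Step 3 shows in which sense the node contains a model. Every phase that cannot be shifted without its noticing is, cell by cell, a Lipschitz function of its variable $\zeta$.

#### 5.3.3 Proof of Proposition 1

We first put all tori on a common footing. Their frequencies generate a subgroup of $\mathbb R$, which has a nonresonant basis $\omega\in\mathbb R^r$. The frequency vector of a torus with parametrization $\chi$ is then $W\omega$ for an integer matrix $W$. Setting $g\cdot\chi(\theta):=\chi(\theta+Wg)$ defines a continuous action of $\mathbb T^r$ on $\mathcal U$. Its orbits are the tori, and $\phi_ta=(t\omega)\cdot a$.

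*Construction of the models.* Let $\delta$ come from Definition 2 and fix $i$. For $a\in\mathcal U$, define $\beta^a(g):=h_i(g\cdot a)$. These functions fall into finitely many classes under translation. In each class choose a representative $\beta$, let $H_\beta$ be the group given by Lemma 1, and let $K_\beta:=\{g:\beta(g+\cdot)=\beta\}$. The group $(H_\beta+K_\beta)^\perp\subseteq H_\beta^\perp$ has a basis $\ell_1,\dots,\ell_d$ with $d\le k_i$. Define

$$\mu_{i,\beta}(a):=\big(1,\mathbf e(\ell_1\cdot g),\dots,\mathbf e(\ell_d\cdot g)\big)\quad\text{if }\beta^a=\beta(g+\cdot),$$

and $\mu_{i,\beta}(a):=0$ if $\beta^a$ is in another class. This is well defined, because $g$ is determined modulo $K_\beta$. Let $\mu_i$ stack these blocks.

The action multiplies each coordinate of $\mu_i$ by a character. This gives continuity and property (b) of Definition 4. Property (a) holds because the past output determines $\beta^a$ on a dense set. Property (c) holds because exactly one block is nonzero at each point.

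*Separation.* Suppose that $\mu_i(a)=\mu_i(a')$ for all $i$. For each node we can write $\beta^a=\beta(g+\cdot)$ and $\beta^{a'}=\beta(g'+\cdot)$, where $g'-g$ lies in the closed subgroup $H_\beta+K_\beta$. After modifying $g'$ by an element of $K_\beta$, we have $g'\in g+H_\beta$.

Lemma 1 gives each node two silent $\delta$-runs from one initial state. In the first family of runs, the measurements are eventually $\delta$-consistent with $\phi_ta$, and in the second with $\phi_ta'$. The estimate is the same in both, so $|\phi_ta-\phi_ta'|\le2\nu$ for large $t$. Letting $t\to\infty$ with $t\omega\to0$ in $\mathbb T^r$, we obtain

$$\mu_i(a)=\mu_i(a')\text{ for all }i\quad\Longrightarrow\quad|a-a'|\le2\nu<2\nu_0(\mathcal U).\tag{12}$$

In particular, $a$ and $a'$ lie on the same torus, say $a=\chi(\theta)$ and $a'=g\cdot a=\chi(\theta+Wg)$. Since the coordinates of $\mu_i$ transform by characters, $\mu_i((ng)\cdot a)=\mu_i(a)$ for every integer $n$ and every $i$. Applying (12) to these points gives $\|nWg\|_{\mathbb T}<\frac14$ for all $n$. By (1), $Wg=0$, that is, $a=a'$. ■

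#### 5.3.4 Proof of Proposition 2

By compactness and injectivity, there is $\varepsilon>0$ such that $\max_i|\mu_i(a)-\mu_i(a')|\le4\varepsilon$ implies $|a-a'|\le\nu/2$. Use Rule B with this threshold, and let $\hat x(t)\in\mathcal A$ minimize $\max_i|\mu_i(\cdot)-\bar\mu_i^e(t)|$.

By Lemma 5 and (4), there is $T_0$ with the following property for all small $\delta$. If the measurements are $\delta$-consistent with $x$ on $[t-T_0-1,t]$, then for each $s\in[t-1,t]$ some $a_s\in\mathcal A$ satisfies

$$|x(s)-a_s|\le\nu/2,\qquad|\Psi_i(\eta_i(s))-\mu_i(a_s)|\le\varepsilon/8\quad\text{for all }i.$$

The second inequality in (5) is then strict on $[t-1,t]$. The flow condition gives $|\Psi_i(\eta_i)-\bar\mu_i|\le\varepsilon$ almost everywhere on this interval, and at time $t$ by left continuity. With (6), $|\bar\mu_i^e(t)-\mu_i(a_t)|\le2\varepsilon$ for small $\delta$. Hence $\max_i|\mu_i(\hat x(t))-\mu_i(a_t)|\le4\varepsilon$, and $|x(t)-\hat x(t)|\le\nu$.

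Now consider a nominal solution with asymptotic phase $a$. Then $\eta_i(t)-\Theta_i(\phi_ta)\to0$, so for all large $t$,

$$|\Psi_i(\eta_i(t))-R_i(t)\mu_i(a)|\le\varepsilon/8.$$

A transmission at such a time $s$ gives $|c_i^+-R_i(s)\mu_i(a)|\le\varepsilon/4$. As $R_i$ is unitary,

$$|\Psi_i(\eta_i(t))-R_i(t-s)c_i^+|\le3\varepsilon/8\qquad\text{for all }t\ge s,\tag{13}$$

and no further transmission occurs. With Lemma 2, the scheme is quiet. ■

#### 5.3.5 Proofs of the corollaries

Consider one torus. Comparing Fourier coefficients in property (b) shows that every coordinate of a local model has the form $c\,\mathbf e(\ell\cdot\theta)$. Two phases produce the same past output at node $i$ exactly when they differ by an element of $\Lambda_i^\perp$. A nonzero coordinate therefore satisfies (a) if and only if $\ell\in\Lambda_i$.

Let $L_i$ be generated by the indices $\ell$ of the active coordinates of $\mu_i$, so that $\operatorname{rank}L_i\le k_i$. The models are separating exactly when $(\sum_iL_i)^\perp=\{0\}$, that is, when $\sum_iL_i=\mathbb Z^r$. Conversely, bases of subgroups satisfying (7) define separating local models. This proves Corollary 1.

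For Corollary 2, apply Proposition 1 to a torus in $X$ on which all $r$ modes have nonzero amplitude. There, $\Lambda_i$ consists of the integer vectors supported in $O_i$. Projecting (7) onto the coordinates in $J$ and comparing ranks gives (8).

Conversely, by (8) and Hall's marriage theorem, each mode can be assigned to a node that observes it, with at most $k_i$ modes at node $i$. The attractor lies in the center subspace, so the assigned complex modal coordinates are separating local models. For $x\in X$, the projection of $x$ onto this subspace along the stable one is an asymptotic phase. By recurrence it is a limit point of $\phi_tx$, so it belongs to $\mathcal A$. Proposition 2 applies. ■

## 6. Properties of the inter-event times

### 6.1 Minimum individual inter-event time

Both rules exclude Zeno behavior, even under large measurement noise.

**Lemma 2.** For Rules A and B, with $\delta$ small enough and any measurable input with values in $Y_i$, all maximal $\delta$-runs exist for all $t\ge0$. Consecutive transmissions of a node are separated by a uniform positive time. □

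**Proof.** Let $w$ denote $|\eta_i-\bar y_i|$ or $|\Psi_i(\eta_i)-\bar\mu_i|$. We have $w\le\varepsilon/4$ after a transmission, and $w\ge\varepsilon$ at the next one. By compactness, $w$ grows during flows at a rate at most some $C'>0$. For small $\delta$, a displacement changes $w$ by at most $\varepsilon/4$, and an interval of length less than one contains at most one displacement. The inter-event times are therefore at least $\min\{1,\varepsilon/(2C')\}$.

The node can jump from its jump set, which is closed, and can flow from every other state. Its state is bounded and its jumps do not accumulate, so maximal runs exist for all $t\ge0$. ■

### 6.2 Longest silence with an incomplete model

We now quantify the heartbeat that a missing oscillator imposes. Let $N=1$, and let $\mathcal T$ be a quasi-periodic torus of dimension $r\ge2$. We assume that its frequencies are *badly approximable*, meaning that for some $\kappa>0$,

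$$\|t\omega\|_{\mathbb T}\ge\kappa\,t^{-1/(r-1)}\qquad\text{for all }t\ge1.\tag{14}$$

An example is $\omega=(1,2^{1/r},\dots,2^{(r-1)/r})$, see [24, Chapter II].

A node has *size $(k,M)$* if, for every $\rho\in(0,1]$, the set $Z$ is covered by at most $M\rho^{-k}$ sets of diameter at most $\rho$. For instance, $k$ registers in $[0,1]$ and a counter with $n$ values give a size $(k,M)$ with $M$ proportional to $n$.

**Theorem 3.** Let $N=1$, let (14) hold, and let $1\le k<r$.

(i) In a $\nu$-accurate scheme of size $(k,M)$ with $\nu<\nu_0(\mathcal T)$, every silent solution driven by a nominal motion on $\mathcal T$ lasts at most $CM^{r/(r-k)}$. The constant $C$ depends only on the plant, $\delta$, $T$ and $E$.

(ii) Suppose that $\mathcal A=\mathcal T$ and that Assumption 1 holds. For every $\nu>0$ there are $\delta$, $T$, $E$ and $c>0$ such that, for all large $M$, some scheme of size $(k,M)$ is $\nu$-accurate with these data. Along every nominal motion on $\mathcal T$, its inter-event times are eventually at least $cM^{r/(r-k)}$. □

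**Proof.** *(i)* Consider a silent solution on $[0,S]$. A displacement from $\xi(s')$ back to $\xi(s)$, with $s<s'$, delays the rest of the solution and its input by $s'-s$. Suppose that a $\delta$-run made of such steps completes them by time $S-T$, with total delay $\Delta$. Comparing it with the original solution at time $S$, accuracy and the definition of $\nu_0$ give

$$\|\Delta\omega\|_{\mathbb T}<\tfrac14.\tag{15}$$

Put $w:=\max_l|\omega_l|$, $b:=1+1/(4w)$ and $\kappa':=\min\{1,\kappa/b\}$. Let $Q\ge1$ be an integer, let $\rho:=Q^{-1/(r-1)}$, and suppose that

$$S\ge T+\frac{3bQ}{\kappa'\rho}.\tag{16}$$

Cover $E$ by $K$ sets of diameter at most $\delta$, and $Z$ by sets of diameter at most $\kappa'\delta\rho$. This partitions $Z\times E$ into at most $KM(\kappa'\delta\rho)^{-k}$ cells. For $n=0,\dots,Q-1$, let *block* $n$ consist of the times $nb+j\rho/w$ with integer $0\le j\le1/(4\rho)$. Different blocks are at least one time unit apart.

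First, two times $s<s'$ from different blocks cannot share a cell. Indeed, $\|(s'-s)\omega\|_{\mathbb T}\ge\kappa'\rho$ by (14). By (1), at most $1/(2\kappa'\rho)$ repetitions of the step from $s'$ to $s$ would violate (15). They displace $\zeta$ by at most $\delta/2$ in total, and end by time $bQ/(2\kappa'\rho)\le S-T$.

Second, call a block *bad* if two of its times share a cell. A bad block offers a step that increases $w\Delta$ by an amount in $[\rho,\frac14]$. Suppose that there are at least $\lceil1/(4\rho)\rceil$ bad blocks. Using them in order, once each, we reach $w\Delta\in[\frac14,\frac12]$ in at most $1/\rho$ steps. These displace $\zeta$ by at most $\delta$ in total and end by time $3bQ\le S-T$, which contradicts (15). There are thus fewer than $1/(4\rho)\le Q/4$ bad blocks.

All times in the remaining blocks lie in distinct cells. Hence

$$\frac{3Q}{4}\cdot\frac1{4\rho}\le KM(\kappa'\delta\rho)^{-k},$$

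which reads $Q^{(r-k)/(r-1)}\le C_1M$ for a constant $C_1$. So (16) fails for the least integer $Q$ above $(C_1M)^{(r-1)/(r-k)}$. Since $Q/\rho=Q^{r/(r-1)}$ and $M\ge1$, the bound follows.

*(ii)* In this part, $C$ denotes constants independent of $Q$. By Dirichlet's theorem [24], for large $Q$ there are an integer $1\le n\le Q$ and $z\in\mathbb Z^r$ such that $t^\star:=n/|\omega_1|$ satisfies $|t^\star\omega-z|\le CQ^{-1/(r-1)}$. Nonresonance gives $t^\star\ge1$ for large $Q$, and then (14) gives $t^\star\ge Q/C$. Thus $\omega':=z/t^\star$ satisfies

$$|\omega-\omega'|\le CQ^{-r/(r-1)}.$$

The set $Z:=\{t\omega':t\in\mathbb R\}\subset\mathbb T^r$ is a closed curve of length at most $CQ$. Its covering number at scale $\rho$ is at most

$$C\min\{Q\rho^{-1},\rho^{-r}\}\le CQ^{(r-k)/(r-1)}\rho^{-k},$$

as the minimum is bounded by a weighted geometric mean. We obtain size $(k,M)$ by taking $Q$ to be a small multiple of $M^{(r-1)/(r-k)}$.

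By Assumption 1, $\mu(\chi(\theta)):=(\mathbf e(\theta_l))_{l\le r}$ is a separating local model. Use Rule B with $J$ fixed to the list of all coordinates, but with $\dot\zeta=\omega'$ on $Z$, in the node and in the estimator. The accuracy proof of Proposition 2 does not use the frequency of $\zeta$, so it holds with $\delta$, $T$ and $E$ independent of $Q$. After a late transmission at time $s$, (13) gives

$$|\Psi(\eta(t))-\bar\mu(t)|\le3\varepsilon/8+C|\omega-\omega'|(t-s).$$

The next transmission therefore takes a time at least proportional to $Q^{r/(r-1)}$, that is, to $M^{r/(r-k)}$. ■

## 7. Extensions

### 7.1 Nodes that may keep transmitting, and known inputs

Suppose that some nodes are exempt from the restrictions on order and heartbeat in Proposition 1. They only need to have solutions for all $t\ge0$, and may even be wired to the estimator. The conclusion then still holds, with no bound on the orders of their models.

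To see this, take $H_\beta=\{0\}$ for these nodes. Then $\mu_i(a)=\mu_i(a')$ means that their two input signals are identical, so we can use the same solution in both families of runs. The rest of the proof is unchanged.

On a single torus, this amounts to allowing $L_i=\Lambda_i$ in (7) for the exempt nodes. It covers a known input, as in [1, Assumption 1], that is generated by a part of the state. The silent nodes must supply the frequencies that this input does not reveal.

### 7.2 Role of the hypotheses

Neither compactness nor tolerance to memory errors can be removed from Proposition 1. With an unbounded state space, the phases in Rule B can all be computed from one clock that measures the time since the last transmission. Without memory errors, a bijection from $\mathbb T^r$ to $[0,1]$ stores all phases in one register, which can be updated at the ticks of a unit timer. The order would then be at most two, whatever $r$. Theorem 3 describes the intermediate case of a clock with finite range.

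## 8. Case studies

**A limit cycle.** Consider $\dot x=(1-|x|^2+2\pi\mathrm i)x+v$ on $X=\{x\in\mathbb C:\frac12\le|x|\le2\}$, with $h_i(x)=\operatorname{Re}x^{n_i}$. The attractor is the unit circle, the asymptotic phase of $x$ is $x/|x|$, and $\Lambda_i=n_i\mathbb Z$. By Corollary 1, transmissions can stop at every accuracy exactly when

$$\gcd\{n_i:k_i\ge1\}=1.$$

For $(n_1,n_2,n_3)=(1,10,15)$, one oscillator at the first node suffices. For $(6,10,15)$, all three nodes need one, although the plant has a single frequency. Counting frequencies is thus not enough in a decentralized network.

**Two synchronization patterns.** Suppose that the attractor in Theorem 2 consists of two cycles, on which the outputs are $(\cos2\pi\theta,\cos2\pi\theta)$ and $(\cos2\pi\theta,-\cos2\pi\theta)$, with $\dot\theta=1$. Either cycle alone would need one oscillator, at either node.

With both cycles present, suppose that $k_2=0$. Then $\mu_2$ takes one and the same value on both cycles, while $\mu_1$ cannot separate points with equal $\theta$. By symmetry, both nodes need an oscillator. The models $\mu_1=\mathbf e(\theta)$ and $\mu_2=\pm\mathbf e(\theta)$ show that one each suffices.

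**A flexible structure.** Consider $r$ undamped modes with nonresonant frequencies, and $r$ nodes that each observe all the modes. A full-order observer copy has $2r$ states per node. By Corollary 2 and Remark 1, transmissions already stop with one oscillator and two real filter states per node. At fine accuracy, the total of $r$ oscillators cannot be reduced.

## 9. Conclusions

Under the robustness requirement of Definition 2, we have characterized the detectable plants on compact sets for which event-triggered transmissions can stop at every accuracy. For attractors made of finitely many quasi-periodic tori with asymptotic phase, and for a class of linear plants, we have also determined the node orders that make this possible. The nodes must jointly reproduce the steady-state dynamics, and they can share this task in exactly the ways described by Theorem 2 and Corollary 2.

The designs give practical convergence, and we have not optimized the tolerance $\delta$ or the recovery time $T$. In particular, the small filters of Remark 1 may be slow. Two questions remain open. One is the exact condition on the orders when the attractor contains connecting orbits, where Proposition 1 gives only a necessary condition. The other is how far a return channel from the estimator relaxes (7).

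## Appendix. Technical lemmas

**Lemma 3.** Under Assumption 1, for each $\nu>0$ there are $T_1,\varepsilon>0$ such that, for $x,x'\in X$,

$$\max_i\|h_i(\phi_\cdot\,x)-h_i(\phi_\cdot\,x')\|_{[0,T_1]}\le6\varepsilon\quad\Longrightarrow\quad|\phi_{T_1}x-\phi_{T_1}x'|\le\nu/2.$$

□

**Proof.** Otherwise, take counterexamples with $T_1=n$ and $\varepsilon=1/n$, and shift them to $[-n,0]$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to two nominal solutions in $X$ on $(-\infty,0]$. They lie in $\mathcal A$, have equal outputs and differ at time $0$. This contradicts Assumption 1. ■

The next lemma follows the idea of the filter banks in [19].

**Lemma 4.** For every local model $\mu_i$ on $\mathcal A$ and every $\varepsilon>0$, there are a Hurwitz linear filter and a polynomial map satisfying (4). □

**Proof.** For integers $n\ge1$, the filter $\dot\eta=n(y_i-\eta)$ has the continuous steady-state response

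$$\Theta^n(a)=n\int_0^1u^{n-1}h_i(\phi_{\ln u}a)\,du.$$

A bounded continuous function on $(0,1]$ is determined by its moments. So if $\Theta^n(a)=\Theta^n(a')$ for all $n$, the past outputs agree and $\mu_i(a)=\mu_i(a')$. Hence $\mu_i$ factors continuously through the compact image of $(\Theta^n)_{n\ge1}$. By the Stone–Weierstrass theorem, it is uniformly approximated by polynomials in finitely many $\Theta^n$. ■

**Lemma 5.** Consider the filters of Rule B. For each $\rho>0$ there is $T_0$ such that the following holds for all small $\delta$. If the measurements of $\delta$-runs are $\delta$-consistent with $x$ on $[t-T_0,t]$, then some $a\in\mathcal A$ satisfies $|x(t)-a|\le\rho$ and $|\eta_i(t)-\Theta_i(a)|\le\rho$ for all $i$. □

**Proof.** The function $s\mapsto\Theta_i(\phi_sa)$ solves the filter equation with input $h_i(\phi_sa)$. Suppose that $|x(s)-\phi_{s-t}a|\le\rho'$ on $[t-T',t]$. Since displacements are at least one time unit apart, variation of constants gives

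$$|\eta_i(t)-\Theta_i(a)|\le C(e^{-\gamma T'}+\rho'+\delta)$$

for fixed $C,\gamma>0$. Choose $T'$ and $\rho'\le\rho$ so that the right-hand side is at most $\rho$ for small $\delta$.

The compact sets $\phi_{T''}(X)$ decrease to $\mathcal A$ as $T''\to\infty$. Take $T_0=T'+T''$ with $T''$ large, and then $\delta$ small. By Gronwall's inequality, $x(t-T')$ is as close as desired to a point of $\mathcal A$, and $x$ stays within $\rho'$ of the nominal solution from that point on $[t-T',t]$. Let $a$ be the value of this solution at time $t$. ■
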